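# Directional Newton methods with random directions and harmonic measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the directional Newton method for one equation $F(x)=0$ in $n\ge2$ variables, with independent, uniformly distributed directions. Its iterates are shown to be points on a Brownian path. For a convex $C^1$ function that changes sign, the method converges exactly when this path meets the zero set, and the limit is the first point of contact. A modified step, which still uses one function value and one directional derivative, extends this law to sign-changing functions whose Hessian has a known lower bound. No Kantorovich or angle condition is needed.

Suppose that $F$ has a bounded Hessian, that the starting point lies in a bounded component of $\{F>0\}$, and that $\nabla F\neq0$ on its boundary. Then the modified method samples harmonic measure to accuracy $\varepsilon$ in at most $\log_2\log_2(1/\varepsilon)+\Theta$ steps, where the random variable $\Theta$ does not depend on $\varepsilon$. For fixed conditioning, the mean of $\Theta$ is $O(n)$ in general, $O(\sqrt n)$ if $\Delta F\le0$, and $O(\log n)$ if $\Delta F\le-n\sigma<0$. The leading term is optimal in the worst case, even for the easier task of finding a zero.

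## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R$, $n\ge2$, be continuously differentiable. The equation $F(x)=0$ arises when two surfaces are intersected, or when a feasible point is needed for a constrained problem. The directional Newton method (DNM) approximates a zero $x^\star$ by
$$x_{k+1}=x_k-\frac{F(x_k)}{\nabla F(x_k)\cdot d_k}\,d_k,\qquad \|d_k\|=1. \tag{1.1}$$

Levin and Ben-Israel [8] and Argyros [2] proved convergence under two kinds of hypotheses. The starting point must satisfy a Kantorovich-type inequality, and no later direction may make a larger angle with the gradient than $d_0$ does. These are sufficient conditions. They do not determine the convergence domain, and they locate the limit only within a ball. Moreover, a step of (DNM) needs just one directional derivative, whereas the angle condition involves the whole gradient.

Here we choose the directions without looking at $F$:

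> *The $d_k$ are independent and uniformly distributed on the unit sphere.*

For a large class of functions, both the probability of convergence and the law of the limit can then be found exactly, from every starting point.

The reason is geometric. The point $x_{k+1}$ is the intersection of a random line through $x_k$ with the hyperplane on which the linearization of $F$ vanishes. Its law is given by solid angle, and solid angle is the Poisson kernel of a half-space. One step of (DNM) therefore follows a Brownian motion until it reaches this hyperplane. If $F$ is convex and $F(x_k)>0$, the motion cannot meet a zero of $F$ earlier.

For nonconvex $F$ we replace the linearization by the quadratic
$$q_x(y)=F(x)+\nabla F(x)\cdot(y-x)-\frac M2\|y-x\|^2,\qquad M\ge0,$$
and move to one of its two zeros on the line. For $F(x_k)>0$ put
$$a_k=\nabla F(x_k)\cdot d_k,\qquad D_k=\sqrt{a_k^2+2MF(x_k)}.$$
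Draw a sign $s_k$, equal to $\pm1$ with probability $\frac12(1\pm a_k/D_k)$, and set
$$x_{k+1}=x_k+t_kd_k,\qquad t_k=-\frac{2F(x_k)}{a_k+s_kD_k}. \tag{1.2}$$
We call this method (DNM$_M$). For $M=0$ it is (DNM). In both methods we put $x_{k+1}=x_k$ if $F(x_k)=0$.

The main results are the following.

1. If $F$ changes sign and $q_x\le F$ for all $x$, then (DNM$_M$) converges exactly when a Brownian motion from $x_0$ meets the zero set. The limit is distributed by harmonic measure (Theorem 2.3).
2. If also $M>0$, $F\in C^2$ and $\Delta F\le-n\sigma<0$, the mean square error decays like $(1-\sigma/M)^k$ in every dimension (Theorem 2.4).
3. On bounded domains with a nondegenerate $C^2$ defining function, harmonic measure is sampled in $\log_2\log_2(1/\varepsilon)+\Theta$ steps, with the bounds on $\Theta$ stated in the abstract (Theorem 2.5). No method improves the leading term in the worst case (Theorem 2.6).
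4. For an arbitrary $C^1$ function and $n\ge3$, the iterates of (DNM) almost surely converge to a zero, land on a critical point, or tend to infinity (Theorem 3.2).
5. For $n\ge2$, (DNM) has a semilocal theorem that uses only the center-Lipschitz constant. Its failure probability has the right order when $n\ge3$ (Theorem 3.3).

Global convergence of the gradient version of (1.1) for convex $F$ is classical [12]. Randomness has been used to globalize Newton's method for polynomials in one complex variable [13] and for nonconvex optimization [6]. The present results differ from these in identifying the law of the limit.

The standard sampler of harmonic measure, and hence the standard Monte Carlo solver for the Dirichlet problem, is Muller's walk on spheres [11]. It requires distances to the boundary. It takes $O(\log(1/\varepsilon))$ steps on convex domains [10], and its rates on rough domains were found in [3].

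Several ingredients used below are known. The chord representation of the Poisson kernel is Malmheden's theorem [1]. Walks on planes outside a convex body appear, for example, in [7]. Walks on balls with shifted centers were studied by Golyandina [5]. As we recall that work, it already gives a doubly logarithmic rate in fixed dimension, from geometric information about the boundary, so we do not claim that order itself as new. What we add is the identification with directional Newton methods and its consequences for them, the use of a single directional derivative per step, the optimal leading term, and the bounds in the dimension.

Throughout, norms are Euclidean, and $C$ denotes an absolute constant that may change from line to line. We write $B$ for standard Brownian motion started at $x_0$. We use its strong Markov property, its exit laws from balls and half-spaces, Dynkin's formula, recurrence for $n=2$, and transience for $n\ge3$; see [9].

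## 2. Convergence analysis

The following lemma plays the role of a majorizing sequence. It is proved in the appendix.

**Lemma 2.1.** *Let $0<\delta\le\frac12$, and let $(W_j)$ be a nonnegative process adapted to $(\mathcal F_j)$, with*
$$W_0\le\delta^2/4,\qquad \mathbb E[W_{j+1}\mid\mathcal F_j]\le W_j^2 .$$
*Put $w_j=2^{-j-2}\delta^{2^j+1}$ and $J=\inf\{j:W_j>w_j\}$. Then*
$$\mathbb P(J<\infty)\le\delta,\qquad \mathbb E[J;\,J<\infty]\le2\delta .$$

We also need an estimate on the sphere. For a unit vector $v$, a uniform direction $d$, $u>0$ and $0<p<1$,
$$\mathbb P(|v\cdot d|\le u)\le\sqrt n\,u,\qquad \mathbb E|v\cdot d|^{-p}\le\frac{n^{p/2}}{1-p}. \tag{2.1}$$
Indeed, for $n\ge3$ the density of $v\cdot d$ is at most $\sqrt{n/(2\pi)}$. For $n=2$ and $u\le1$ the probability is $\frac2\pi\arcsin u\le u$. The second bound follows by integrating the first.

For $F(x)>0$ define
$$K(x)=\{y:q_x(y)>0\},\qquad \Gamma(x)=\sqrt{\|\nabla F(x)\|^2+2MF(x)}.$$
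If $M>0$, then $K(x)$ is the ball with center $x+\nabla F(x)/M$ and radius $\Gamma(x)/M$. If $M=0$ and $\nabla F(x)\ne0$, it is a half-space.

**Lemma 2.2.** *Let $F(x)>0$ and $\Gamma(x)>0$, and let $x+td$ be the result of one step of (DNM$_M$) from $x$.*

(i) *The point $x+td$ has the law of the exit point from $K(x)$ of a Brownian motion started at $x$.*

(ii) *If $M>0$, then $\mathbb E[t\mid d]=0$ and $\mathbb E[t^2\mid d]=2F(x)/M$.*

(iii) *$\mathbb E|t|^{1/2}\le2n^{1/4}\,(2F(x)/\Gamma(x))^{1/2}$.*

*Proof.* (i) Write a point of $\partial K(x)$ as $y=x+re$, with $r>0$ and $\|e\|=1$. Put $a=\nabla F(x)\cdot e$ and $D=\sqrt{a^2+2MF(x)}$, so that $r=2F(x)/(D-a)$.

The point $y$ can be selected when $d=e$ or $d=-e$. In each case the conditional probability is
$$\frac{D-a}{2D}=\frac{F(x)}{rD}.$$
We have $\nabla q_x(y)\cdot e=-D$ and $\|\nabla q_x(y)\|=\Gamma(x)$. Hence a surface element $dS$ at $y$ subtends at $x$ the solid angle $(D/\Gamma(x))\,r^{1-n}dS$. If $\omega_n$ is the area of the unit sphere, the density of $x+td$ on $\partial K(x)$ is therefore
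$$\frac{2F(x)}{\omega_n\,\Gamma(x)\,\|y-x\|^n}.$$
For $M=0$, the quotient $F(x)/\Gamma(x)$ is the distance from $x$ to $\partial K(x)$. For a ball with center $c$ and radius $\varrho$, we have $2F(x)/\Gamma(x)=(\varrho^2-\|x-c\|^2)/\varrho$. In both cases the density is the Poisson kernel.

(ii) Now put $a=\nabla F(x)\cdot d$, with the corresponding $D$. The step $t$ equals $(a\pm D)/M$ with probability $(D\mp a)/(2D)$, so its conditional mean is zero. The second assertion follows from
$$Mt^2=2at+2F(x). \tag{2.2}$$

(iii) The same two values give $\mathbb E[\,|t|\mid d\,]=2F(x)/D$ for $M>0$. For $M=0$ we have $|t|=F(x)/D$. Also $D\ge\Gamma(x)|v\cdot d|$, where $v$ is a unit vector parallel to $\nabla F(x)$, or any unit vector if the gradient vanishes. Apply Jensen's inequality conditionally on $d$, and then (2.1). ∎

From now on $F(x_0)>0$; the other case is obtained by replacing $F$ with $-F$. Let $\Omega$ be the component of $\{F>0\}$ that contains $x_0$, and let
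$$\tau=\inf\{s\ge0:F(B_s)=0\}.$$
The law of $B_\tau$ on $\{\tau<\infty\}$ is the harmonic measure of $\Omega$ seen from $x_0$.

**Theorem 2.3.** *Let $F\in C^1(\mathbb R^n)$ and $M\ge0$ satisfy*
$$F(y)\ge q_x(y)\qquad\text{for all }x,y\in\mathbb R^n. \tag{2.3}$$
*If $M=0$, assume also that $F$ has a zero. Then (DNM$_M$) is almost surely well defined. Its iterates can be realized as $x_k=B_{\tau_k}$, with finite stopping times $\tau_k$ that increase to $\tau$. Consequently, almost surely:*

(i) *if $\tau<\infty$, then $x_k$ converges to the zero $x^\star=B_\tau$;*

(ii) *if $\tau=\infty$ and $n\ge3$, then $\|x_k\|\to\infty$.*

*In particular, the method converges with probability one if $\Omega$ is bounded, or if $n=2$ and $F$ takes a negative value.*

*Proof.* We have $\Gamma>0$ on $\Omega$. This is clear for $M>0$. For $M=0$ the function $F$ is convex and has a zero, so it has no critical point in $\Omega$. By (2.3), $F>0$ on the convex set $K(x)$. Hence $K(x)\subseteq\Omega$ for $x\in\Omega$.

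Put $\tau_0=0$. If $F(B_{\tau_k})>0$, let $\tau_{k+1}$ be the first time after $\tau_k$ at which $B$ leaves $K(B_{\tau_k})$. If $F(B_{\tau_k})=0$, let $\tau_{k+1}=\tau_k$. These times are almost surely finite, and $\tau_k\le\tau$ by induction. By Lemma 2.2(i) and the strong Markov property, $(B_{\tau_k})$ is a Markov chain with the transition law of (DNM$_M$). We may therefore take $x_k=B_{\tau_k}$.

Let $\tau_\infty=\lim\tau_k\le\tau$. If $\tau_\infty=\infty$, then $\tau=\infty$. If $\tau_\infty<\infty$, then $x_k\to B_{\tau_\infty}$, and $q_{x_k}(x_{k+1})=0$ gives
$$F(x_k)\le\|\nabla F(x_k)\|\,\|x_{k+1}-x_k\|+\frac M2\|x_{k+1}-x_k\|^2\longrightarrow0 .$$
Thus $F(B_{\tau_\infty})=0$, and again $\tau_\infty=\tau$. This proves (i), and (ii) follows from transience.

Finally, Brownian motion leaves every bounded set, and in the plane it enters every nonempty open set. ∎

For $F\in C^2$, condition (2.3) says that $F''\ge-MI$. It permits critical points and positive local minima of $F$.

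Two rates of convergence follow. The first is global and independent of the dimension. The second is the quadratic rate expected of a Newton method.

**Theorem 2.4.** *Assume the hypotheses of Theorem 2.3.*

(i) *Let $M>0$, $F\in C^2$, and $\Delta F\le-n\sigma$ in $\Omega$, where $\sigma>0$. Then $\tau<\infty$ almost surely, and*
$$\mathbb EF(x_k)\le\Big(1-\frac\sigma M\Big)^kF(x_0),\qquad \mathbb E\|x_k-x^\star\|^2\le\frac{2F(x_0)}\sigma\Big(1-\frac\sigma M\Big)^k. \tag{2.4}$$

(ii) *Let $\nabla F$ be Lipschitz with constant $L\ge M$, $L>0$, and let $\Gamma\ge g>0$ on $\Omega$. Put*
$$H_k=64\,nLF(x_k)/g^2 .$$
*There is a random index $\Theta$, almost surely finite on $\{\tau<\infty\}$, such that on this event*
$$H_{\Theta+j}\le2^{-2^{j+2}},\qquad \|x_{\Theta+j}-x^\star\|\le\frac gL\,2^{-2^{j+2}}\qquad(j\ge0). \tag{2.5}$$
*If $\tau<\infty$ almost surely, then*
$$\mathbb E\Theta\le2+\mathbb E\,\#\{k:H_k>2^{-16}\}. \tag{2.6}$$

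*Proof.* (i) For $x\in\Omega$, the function $y\mapsto F(y)+\frac\sigma2\|y-x\|^2$ is superharmonic in $K(x)$ and continuous on its closure. Lemma 2.2(i) and (ii) give
$$\mathbb EF(x+td)+\frac\sigma MF(x)\le F(x).$$
This proves the first estimate.

By Lemma 2.2(ii), $(x_k)$ is a martingale. Dynkin's formula for $\|y-x_k\|^2$ gives
$$n\,\mathbb E[\tau_{k+1}-\tau_k\mid x_k]=\mathbb E[t_k^2\mid x_k]=\frac2MF(x_k). \tag{2.7}$$
Thus $\mathbb E\tau<\infty$. Orthogonality of the increments yields
$$\mathbb E\|x_k-x^\star\|^2=\frac2M\sum_{j\ge k}\mathbb EF(x_j),$$
and the second estimate follows.

(ii) Since $q_{x_k}(x_{k+1})=0$, we have
$$0\le F(x_{k+1})\le\tfrac12(L+M)t_k^2\le Lt_k^2 .$$
Given a stopping index $k$, define
$$W_0=H_k^{1/4},\qquad W_j=\big(8\sqrt n\,L\,|t_{k+j-1}|/g\big)^{1/2}\quad(j\ge1).$$
Then $H_{k+j}\le W_j^4$. By Lemma 2.2(iii),
$$\mathbb E[W_{j+1}\mid x_0,\dots,x_{k+j}]\le H_{k+j}^{1/2}\le W_j^2. \tag{2.8}$$

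Start a *trial* at the first $k$ with $H_k\le2^{-16}$, and apply Lemma 2.1 with $\delta=\frac12$. If $J<\infty$, the trial fails, and we assign it the indices $k,\dots,k+J-1$. The next trial starts at the first index $k'\ge k+J$ with $H_{k'}\le2^{-16}$.

Each trial fails with conditional probability at most $\frac12$. The conditional mean of its length, counted only if it fails, is at most $1$. So almost surely only finitely many trials fail, and their total length has mean at most $2$.

On $\{\tau<\infty\}$ we have $H_k\to0$, so some trial succeeds. Let $\Theta$ be its starting index. Every earlier index either belongs to a failed trial or has $H_k>2^{-16}$. This gives (2.6).

In the successful trial, $W_j\le2^{-2^j}$ for all $j$. This proves the first bound in (2.5). It also gives
$$|t_{\Theta+j}|\le\frac g{8L}\,2^{-2^{j+2}},$$
and summation proves the second. ∎

We can now bound the total work. For bounded $\Omega$ and $M>0$, a positive lower bound $g$ for $\Gamma$ exists precisely when $\nabla F\ne0$ on $\partial\Omega$.

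**Theorem 2.5.** *Let $F\in C^2(\mathbb R^n)$ with $\|F''\|\le M$, where $M>0$. Assume that $\Omega$ lies in a ball of radius $R$ and that $\Gamma\ge g>0$ on $\Omega$. Put*
$$\kappa=MR/g,\qquad N_\varepsilon=\min\{k:64\,nMF(x_k)\le\varepsilon g^2\}.$$
*Then (DNM$_M$) converges almost surely, and its limit $x^\star$ is distributed by harmonic measure. For every $0<\varepsilon\le2^{-16}$,*
$$N_\varepsilon\le\log_2\log_2(1/\varepsilon)+\Theta,\qquad \mathbb P\big(\|x_{N_\varepsilon}-x^\star\|>R\varepsilon^{3/4}\big)\le2\varepsilon^{1/8}. \tag{2.9}$$
*The random variable $\Theta$ does not depend on $\varepsilon$ and satisfies:*

(a) $\mathbb E\Theta\le Cn\kappa^2$;

(b) $\mathbb E\Theta\le C(\kappa\sqrt n+\kappa^4)$ *if $\Delta F\le0$ in $\Omega$;*

(c) $\mathbb E\Theta\le C(M/\sigma)\log(2n\kappa)$ *if $\Delta F\le-n\sigma<0$ in $\Omega$.*

*Proof.* Theorem 2.3 applies, and so does Theorem 2.4(ii) with $L=M$. The ball $K(x)$ lies in $\Omega$, so
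$$g\le\Gamma(x)\le MR\quad(x\in\Omega),\qquad \kappa\ge1. \tag{2.10}$$

The bound on $N_\varepsilon$ follows from (2.5). For the error, apply (2.8) from the index $k=N_\varepsilon$, and use Lemma 2.1 with $\delta=2\varepsilon^{1/8}$. With probability at least $1-\delta$,
$$\|x_{N_\varepsilon}-x^\star\|\le\frac g{8M}\sum_{j\ge1}w_j^2\le\frac R8\cdot\frac{\delta^6}{48}\le R\varepsilon^{3/4}.$$

By (2.6), it remains to bound $\mathcal B=\mathbb E\,\#\{k:H_k>2^{-16}\}$.

The martingale $(x_k)$ stays in a ball of radius $R$, so the sum of the mean squares of its increments is at most $R^2$. By (2.7),
$$\sum_{k\ge0}\mathbb EF(x_k)\le\frac{MR^2}2. \tag{2.11}$$
Hence $\mathcal B\le2^{16}\sum_k\mathbb EH_k\le2^{21}n\kappa^2$, which proves (a).

For (c), note that $\sigma\le M$, and that $H_0\le32n\Gamma(x_0)^2/g^2\le32n\kappa^2$. By (2.4) and Markov's inequality,
$$\mathcal B\le\sum_{k\ge0}\min\{1,\;2^{21}n\kappa^2e^{-k\sigma/M}\}\le C\,\frac M\sigma\,\log(2n\kappa).$$

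Part (b) is proved in the appendix. ∎

The leading term in (2.9) cannot be lowered, even by a method that has more information and is only asked for a point of small residual. Let $\mathcal C$ be the class of functions $F\in C^2(\mathbb R^n)$ with
$$F(0)=1,\qquad \nabla F(0)=0,\qquad -3I\le F''\le-I .$$

**Theorem 2.6.** *Let $0<\varepsilon\le2^{-16}$. Suppose that a randomized algorithm evaluates $F$, $\nabla F$ and $F''$ at no more than $N$ adaptively chosen points. Suppose that for each $F\in\mathcal C$ it returns, with probability at least $\frac12$, a point $y$ with $|F(y)|\le\varepsilon$. Then*
$$N\ge\log_2\log_2(1/\varepsilon)-C .$$

The proof, given in the appendix, is a randomized adversary argument. Barriers of this kind for the order of root-finding methods are classical; compare [4].

**Remark 2.7.** On $\mathcal C$, Theorem 2.5(c) applies with $x_0=0$, $M=3$, $\sigma=1$ and $R=g=\sqrt2$. With probability at least $\frac12$, the method reaches $0\le F\le\varepsilon$ within
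$$\log_2\log_2(1/\varepsilon)+C\log n$$
steps. On this class, a sample from harmonic measure thus costs at most $O(\log n)$ more evaluations than the best method needs, in the worst case, to find any approximate zero. We do not claim that the dependence on $n$ in Theorem 2.5 is optimal, and the constants have not been optimized.

**Remark 2.8.** Above a hyperplane with unit normal $v$, one step of the walk on spheres multiplies the distance to the boundary by $1+v\cdot d$. Since $\mathbb E\log(1+v\cdot d)\sim-1/(2n)$, reducing this distance by a factor $\varepsilon$ takes about $2n\log(1/\varepsilon)$ steps when $n$ is large and $\varepsilon$ is small. For fixed $\kappa$ and $M/\sigma$, the bound in case (c) is exponentially smaller than this in both $n$ and $\log(1/\varepsilon)$. Apart from evaluating $F$ and one directional derivative, a step of (1.2) costs $O(n)$ operations.

## 3. Special cases and applications

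The case $M=0$ of Theorem 2.3 settles the convergence question for (DNM) on convex functions.

**Corollary 3.1.** *Let $F\in C^1(\mathbb R^n)$ be convex, let $F(x_0)>0$, and suppose that $F$ takes a negative value. The probability that (DNM) converges equals the probability that $B$ hits $\mathcal K=\{F\le0\}$, and the limit is distributed by harmonic measure. Both depend on $F$ only through $\mathcal K$.*

*For $n=2$ the probability is one. For $n\ge3$ and bounded $\mathcal K$, it is the equilibrium potential of $\mathcal K$ at $x_0$, which is less than one.*

*Proof.* Apply Theorem 2.3. In the last case, the hitting probability is harmonic in the connected complement of $\mathcal K$ and tends to zero at infinity. It is therefore less than one there. ∎

Without convexity, the Brownian motion may cross the zero set between two iterates. The following still holds for the unmodified method.

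**Theorem 3.2.** *Let $n\ge3$ and $F\in C^1(\mathbb R^n)$. Almost surely, one of the following occurs for (DNM):*

(i) *the iteration reaches a point where $\nabla F=0$ and $F\ne0$, and stops;*

(ii) *$x_k$ converges to a zero of $F$;*

(iii) *$\|x_k\|\to\infty$.*

*The probability of* (ii) *is at most the probability that $B$ hits the zero set of $F$.*

*Proof.* Apply Lemma 2.2(i) with $M=0$ to $F$ or $-F$, according to the sign of $F(x_k)$. As before, we can realize $x_k=B_{\tau_k}$, where $\tau_{k+1}$ is the first time after $\tau_k$ at which $B$ meets the zero set of the linearization at $x_k$.

Suppose that (i) does not occur. If $\tau_k\to\infty$, transience gives (iii). Otherwise $x_k$ converges to a point of the Brownian path. That point is a zero, because
$$|F(x_k)|\le\|\nabla F(x_k)\|\,\|x_{k+1}-x_k\|\to0 .$$
This also proves the last assertion. ∎

In particular, (DNM) almost surely has no infinite bounded nonconvergent orbit.

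The theorem also shows a limitation. Brownian motion misses smooth submanifolds of codimension at least two. For $n\ge3$, uniform directions therefore almost surely fail on the reformulation $\|G(x)\|^2=0$ of a system whose solutions form such a submanifold, unless $x_0$ is already a solution.

Next we give the counterpart of the semilocal theorem of [2]. It uses the center-Lipschitz constant of that paper, but needs no bound on $F''$ and no angle condition.

**Theorem 3.3.** *Let $n\ge2$, $F\in C^1(\mathbb R^n)$, $\nabla F(x_0)\ne0$ and $M_0>0$. Let $U$ be the closed ball about $x_0$ of radius*
$$\rho=\frac{\|\nabla F(x_0)\|}{64\sqrt n\,M_0}.$$
*Assume that*
$$\|\nabla F(x)-\nabla F(x_0)\|\le M_0\|x-x_0\|\qquad(x\in U),$$
*and put $h_0=M_0|F(x_0)|/\|\nabla F(x_0)\|^2$. With probability at least $1-384\,nh_0$, the iterates of (DNM) stay in $U$ and converge to a zero of $F$.*

*Proof.* After an affine change of scale, we may assume that $x_0=0$ and $\|\nabla F(0)\|=M_0=1$. Then $|F(0)|=h_0$ and $\rho=1/(64\sqrt n)$.

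Let $T$ be the first index with $x_T\notin U$. For $1\le k<T$, the hypothesis gives
$$\|\nabla F(x_k)\|\ge\tfrac12,\qquad |F(x_k)|\le2\rho|t_{k-1}|,\qquad |F(x_1)|\le\tfrac12t_0^2 .$$
By (2.1), on the event $\{k<T\}$,
$$\mathbb E[\,|t_k|^{3/4}\mid x_0,\dots,x_k]\le4\big(2\sqrt n\,|F(x_k)|\big)^{3/4}\le\tfrac12|t_{k-1}|^{3/4}.$$
Put $S=\sum_{1\le k<T}|t_k|^{3/4}$. Using the sharper bound on $F(x_1)$ for the first term, we obtain
$$\mathbb E[S\mid x_1]\le8\big(\sqrt n\,t_0^2\big)^{3/4}.$$
In particular, $S<\infty$ almost surely. On $\{T=\infty\}$ the iterates therefore converge, and $F(x_k)\to0$.

Let $u=2|t_0|/\rho$. If $u\le1$ and $T<\infty$, then $S>(\rho/2)^{3/4}$. By Markov's inequality, this has conditional probability at most $8(u^2/128)^{3/4}\le u^{3/2}$. Also, (2.1) gives $\mathbb P(u>v)\le128\,nh_0/v$. Hence
$$\mathbb P(T<\infty)\le\mathbb E\min\{1,u^{3/2}\}\le\int_0^1\frac32v^{1/2}\,\frac{128\,nh_0}v\,dv=384\,nh_0. \qquad ∎$$

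Theorem 2.5 also turns (DNM$_M$) into a solver for the Dirichlet problem on an implicitly given domain. No distances to the boundary are needed.

**Corollary 3.4.** *Assume the hypotheses of Theorem 2.5. Let $f$ satisfy $|f(x)-f(y)|\le A\|x-y\|^\alpha$ on $\overline\Omega$, where $0<\alpha\le1$. Let $u$ be the harmonic function in $\Omega$ with boundary values $f$. Then, for $0<\varepsilon\le2^{-16}$,*
$$u(x_0)=\mathbb Ef(x^\star),\qquad |u(x_0)-\mathbb Ef(x_{N_\varepsilon})|\le5AR^\alpha\varepsilon^{\alpha/8}.$$

*Proof.* The boundary is of class $C^2$, so Kakutani's formula $u(x_0)=\mathbb Ef(B_\tau)$ applies [9]. Use (2.9), and the bound $\|x_{N_\varepsilon}-x^\star\|\le2R$ on the exceptional event. ∎

**Example 3.5.** Write $x=(\theta_1,\dots,\theta_n)$.

(a) Let $F(x)=\|x\|^2-1$, $\|x_0\|>1$ and $n\ge3$. Here $M_0=2$ and $\|x_0\|^{-2}=1-2h_0$. By Corollary 3.1, (DNM) converges with probability exactly
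$$\|x_0\|^{2-n}=(1-2h_0)^{(n-2)/2}.$$
As $h_0\to0$, the failure probability is asymptotic to $(n-2)h_0$. Theorem 3.3 is thus sharp up to its constant.

(b) Let $F(x)=\theta_1^2+\dots+\theta_{n-1}^2-\theta_n$ and $F(x_0)>0$. Then (DNM) converges almost surely if and only if $n\le3$.

The case $n=2$ is covered by Corollary 3.1. For $n=3$, the first two coordinates of $B$ visit the unit disk at arbitrarily large times. The third coordinate is independent of them, and it almost surely exceeds $1$ at one of those times. So $B$ hits $\mathcal K$.

For $n\ge4$, the set $\mathcal K$ is covered by the balls of radius $3j$ about $(0,\dots,0,j^2)$, $j\ge1$. From the point $(0,\dots,0,-s)$, its hitting probability is at most
$$\sum_{j\ge1}\Big(\frac{3j}{j^2+s}\Big)^{n-2},$$
which tends to zero as $s\to\infty$. By the maximum principle, the probability is less than one at every point outside $\mathcal K$.

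(c) Let $F(x)=1-\|x\|^2+\frac1{10}\cos(10\theta_1)$ and $x_0=0$. The domain $\Omega$ is not convex. We may take $M=12$ and, for $n\ge10$, $\sigma=1$. Theorem 2.4(i) gives
$$\mathbb E\|x_k-x^\star\|^2\le2.2\,(11/12)^k$$
in every dimension $n\ge10$, where $x^\star$ is an exact sample from harmonic measure.

(d) Let $F(x)=1-x^TQx$, where $Q$ is symmetric positive definite with extreme eigenvalues $\lambda_{\min}$ and $\lambda_{\max}$. Take
$$M=2\lambda_{\max},\qquad \sigma=\frac{2\operatorname{tr}Q}{n},\qquad R=\lambda_{\min}^{-1/2},\qquad g=2\lambda_{\min}^{1/2}.$$
Theorem 2.5(c) gives
$$\mathbb E\Theta\le C\,\frac{n\lambda_{\max}}{\operatorname{tr}Q}\,\log\frac{2n\lambda_{\max}}{\lambda_{\min}}.$$

## Appendix

**Proof of Lemma 2.1.** We have $W_0\le w_0$. On $\{J>j\}$ we have $W_j\le w_j$, so Markov's inequality gives
$$\mathbb P(J=j+1)\le\frac{w_j^2}{w_{j+1}}=2^{-j-1}\delta .$$
Both assertions follow by summation. ∎

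**Proof of Theorem 2.5(b).** If $n<256\kappa^2$, the claim follows from (a). So assume that $n\ge256\kappa^2$, and put
$$\lambda_*=\frac{2^{-22}g^2}{nM},\qquad \lambda^*=\frac{Rg}{\sqrt n}.$$
We must count the indices with $F(x_k)>\lambda_*$. By (2.11), those with $F(x_k)>\lambda^*$ number at most $\kappa\sqrt n/2$ in mean.

Fix $0<\lambda\le\lambda^*$, and put
$$\Lambda=3\lambda+\frac{6MR^2}n,\qquad E=\{y\in\Omega:F(y)\le\Lambda\}.$$
We compare the total time that $B$ spends in $E$ with the time it spends there during one step.

*The total time.* We have
$$\frac{2M\Lambda}{g^2}\le\frac{6\kappa}{\sqrt n}+\frac{12\kappa^2}n\le\frac12 .$$
Hence $\|\nabla F\|^2\ge g^2/2$ on $E$. Since $\Delta F\le0$, the function $\psi=1-e^{-F/\Lambda}$ satisfies
$$\Delta\psi\le-\Lambda^{-2}e^{-F/\Lambda}\|\nabla F\|^2 .$$
It lies in $[0,1]$ on $\overline\Omega$ and vanishes on $\partial\Omega$. Dynkin's formula therefore gives
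$$\mathbb E\int_0^\tau\mathbf 1_E(B_s)\,ds\le\frac{4e\Lambda^2}{g^2}. \tag{A.1}$$

*The time during one step.* Condition on $x_k=x$, where $\lambda/2<F(x)\le\lambda$. Let $\nu$ be the expected occupation measure of $B$ during $[\tau_k,\tau_{k+1}]$. By (2.7), its mass is $|\nu|=2F(x)/(nM)$.

With $z=y-x$, define
$$P(y)=\frac{\|z\|^2}{n+2}\Big(\nabla F(x)\cdot z+\frac M4\|z\|^2\Big).$$
Then
$$\tfrac12\Delta P(y)=\nabla F(x)\cdot z+\frac M2\|z\|^2\ge F(y)-F(x).$$
Put $a=\nabla F(x)\cdot d$. Equation (2.2) and Lemma 2.2(ii) give
$$\mathbb E[t^3\mid d]=\frac{2F(x)}M\cdot\frac{2a}M,\qquad \mathbb E[t^4\mid d]=\frac{2F(x)}M\Big(\frac{4a^2}{M^2}+\frac{2F(x)}M\Big).$$
Also $\mathbb Ea^2=\|\nabla F(x)\|^2/n$. By Dynkin's formula and (2.10),
$$\frac1{|\nu|}\int F\,d\nu\le F(x)+\frac{\mathbb EP(x+td)}{|\nu|}\le\frac32F(x)+\frac{3\|\nabla F(x)\|^2}{nM}\le\frac\Lambda2 .$$
Since $F>0$ on $K(x)$, Markov's inequality yields
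$$\nu(E)\ge\frac{|\nu|}2\ge\frac\lambda{2nM}. \tag{A.2}$$

*Summation.* The time intervals of different steps do not overlap. Hence (A.1) and (A.2) give
$$\mathbb E\,\#\{k:\lambda/2<F(x_k)\le\lambda\}\le\frac{8e\,nM\Lambda^2}{g^2\lambda}\le C\Big(\frac{nM\lambda}{g^2}+\frac{M^3R^4}{ng^2\lambda}\Big).$$
Sum over the values $\lambda=2^{-i}\lambda^*$, $i\ge0$, that exceed $\lambda_*$. The result is at most
$$C\Big(\frac{nM\lambda^*}{g^2}+\frac{M^3R^4}{ng^2\lambda_*}\Big)\le C(\kappa\sqrt n+\kappa^4).$$
Together with (2.6), this proves (b). ∎

**Proof of Theorem 2.6.** Fix a smooth function $\chi$ that is supported in $(-1,1)$ and equals $1$ on $[-\frac12,\frac12]$. For a small absolute constant $\beta>0$, put
$$\ell_0=\tfrac12,\qquad \ell_{j+1}=\beta4^{-j}\ell_j^2 .$$
This recursion gives $\log_2(1/\ell_j)\le C2^j$.

Let $\xi_0,\xi_1,\dots$ be independent, with $\xi_j$ uniform on $\{3i\ell_{j+1}:0\le i<2^{j+3}\}$. Define
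$$z_0=1,\qquad z_{j+1}=z_j+\xi_j,\qquad I_j=[z_j-\ell_j,\,z_j+\ell_j],$$
$$\phi(s)=1-s+\sum_{j\ge0}\xi_j\,\chi\Big(\frac{s-z_j}{\ell_j}\Big),\qquad F(x)=\phi(\|x\|^2).$$
Since $0\le\xi_j\le24\beta2^{-j}\ell_j^2$, the series converges in $C^2$ to a function of norm $O(\beta)$, supported in $I_0=[\frac12,\frac32]$. Choose $\beta$ so small that $F\in\mathcal C$, that $\phi'\le-\frac12$, and that each $I_{j+1}$ lies in the middle half of $I_j$. Then $\lim z_j$ is the zero of $\phi$.

Three facts follow for each $j\ge1$.

1. Outside $I_j$, we have $|\phi|\ge\ell_j/4$.
2. Outside $I_j$, the function $\phi$ is determined by $\xi_0,\dots,\xi_{j-1}$.
3. Given $\xi_0,\dots,\xi_{j-2}$, the interval $I_j$ has $2^{j+2}$ disjoint, equally likely positions.

Fix the random choices of the algorithm. We may assume that it makes exactly $N$ evaluations, at $y_1,\dots,y_N$, and then returns $y_{N+1}$.

Suppose that $\|y_i\|^2\notin I_i$ for all $i<j$. By the second fact, this event, and the point $y_j$ on it, are determined by $\xi_0,\dots,\xi_{j-2}$. By the third fact, the conditional probability that $\|y_j\|^2\in I_j$ is at most $2^{-j-2}$.

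These probabilities sum to at most $\frac14$. By the first fact, with probability at least $\frac34$,
$$|F(y_{N+1})|\ge\ell_{N+1}/4 .$$
The same bound holds after averaging over the random choices of the algorithm. Since the algorithm succeeds with probability at least $\frac12$ for every $F\in\mathcal C$, we must have $\ell_{N+1}/4\le\varepsilon$. Hence $\log_2(1/\varepsilon)\le C2^N$. ∎
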